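# Expressiveness in Bits: The Information Lost by a GNN Decays Exponentially with Its Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphism expressivity describes exactly which patterns a Graph Neural Network (GNN) can count. It does not say how much of a graph remains unknown once these counts are given. We study this quantity, the *information loss* of a model, defined as the logarithm of the largest number of $n$-vertex graphs that share one representation. Message passing GNNs lose almost all of the $\binom n2$ bits of a graph. We prove that, on every graph, a Subgraph GNN with $k$ marked vertices loses only $O(k^2 2^{-k/2}n^2)$ bits, for all $k\le\frac12\sqrt{\log n}$. Thus order $O(\log(1/\varepsilon))$ recovers all but an $\varepsilon$ fraction of the bits, although exact identification needs order $\Omega(n)$. For the standard second-order architectures we also find the exact depth at which the loss collapses. With one mark, two layers lose a $1-o(1)$ fraction of the bits in the worst case, while three layers lose an $o(1)$ fraction. These results give a quantitative form of Lovász's theorem on homomorphism counts, and separation guarantees for every graph distribution of high min-entropy.

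## 1 Introduction

Message Passing GNNs (MPNNs) are no stronger than the 1-dimensional Weisfeiler-Lehman (WL) test (Morris et al., 2019; Xu et al., 2019), and many architectures have been designed to overcome this limit. Zhang et al. (2024) made their comparison precise. For each of several mainstream models $M$, they identified the family $\mathcal F^M$ of patterns whose homomorphism counts carry the same information as the representation computed by $M$. For a Subgraph GNN with $k$ marked vertices, these are the graphs that become forests after deleting at most $k$ vertices.

This description leaves the size of the gaps open. Every level of the hierarchy misses infinitely many patterns, and identifying all $n$-vertex graphs requires order $\Omega(n)$ (Cai et al., 1992). On the other hand, 1-WL already identifies almost all graphs (Babai et al., 1980). So every fixed-order model fails the first test and all of them pass the second. Neither test separates a model that confuses two graphs from one that confuses $2^{n^2/3}$ graphs. We therefore ask: *in the worst case, how many bits of a graph does a GNN lose?*

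**Our contributions.** We bound this loss in terms of the two main design parameters of a GNN, with no assumption on the input graph.

- **Order.** Subgraph $k$-GNN loses $O(k^2 2^{-k/2}n^2)$ bits for $k\le\frac12\sqrt{\log n}$ (Theorem 3.3). At the end of this range the loss is at most $n^2 2^{-\Omega(\sqrt{\log n})}$, which is below $n^2/(\log n)^C$ for every constant $C$. Two layers already achieve the latter bound.
- **Depth.** Subgraph GNN, Local 2-GNN, Local 2-FGNN and 2-FGNN each pass from losing almost all bits to losing almost none when a single layer is added (Theorem 3.4). For Subgraph GNN this is the third layer, and for the others it is the second.

Both upper bounds are compression arguments: we reconstruct a graph from its representation and a short message. The first combines a positivity argument with the Sauer–Shelah lemma. The second uses the geometry of numbers.

**Implications.** **First**, homomorphism counts from patterns that are $k$ vertices away from a forest determine all but an exponentially small fraction of the bits of any graph (Section 4.1). **Second**, no distribution of high min-entropy is hard for these models, however it is designed (Section 4.2). **Third**, on every class of $2^{\Omega(n^2)}$ graphs, a three-layer Subgraph GNN has the same capacity as a complete model, up to a $1-o(1)$ factor in the exponent (Section 4.3).

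## 2 Preliminary

**Notations.** Graphs are finite, simple, undirected and vertex-labeled, with vertex set $[n]$. We write $N(v)$ for the neighborhood of $v$, $A$ for the adjacency matrix, and $a_u$ for its $u$-th row, which is also its $u$-th column. The indicator vector of $C\subset[n]$ is $\mathbf 1_C$, and $x\circ y$ is the entrywise product. Multisets are written $\{\!\{\cdot\}\!\}$. Projections are orthogonal, $\log$ has base 2, and implicit constants are absolute.

**Graph neural networks.** We use the color refinement formulations of Zhang et al. (2024). The function $\mathsf{hash}$ is injective, so a color determines the data from which it was formed.

- **Subgraph $k$-GNN** (Qian et al., 2022) colors the pairs $(\mathbf u,v)\in[n]^k\times[n]$. The entries of $\mathbf u$ are the *marks*. The initial color records the label of $v$, the marks equal to $v$, and the equalities and adjacencies among the marks. The update is
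$$\chi^{(t+1)}(\mathbf u,v)=\mathsf{hash}\big(\chi^{(t)}(\mathbf u,v),\{\!\{\chi^{(t)}(\mathbf u,w):w\in N(v)\}\!\}\big).\tag{1}$$
The case $k=0$ is the **MPNN**, and $k=1$ is the **Subgraph GNN**.
- **Local 2-GNN** colors pairs $(u,v)$, initially by their labels, equality and adjacency. Its update is (1) with the additional argument $\{\!\{\chi^{(t)}(w,v):w\in N(u)\}\!\}$.
- **2-FGNN** has the same initial colors. It hashes $\chi^{(t)}(u,v)$ with the multiset of pairs $(\chi^{(t)}(w,v),\chi^{(t)}(u,w))$ over all $w$. **Local 2-FGNN** restricts $w$ to $N(u)\cup N(v)$.

We call Local 2-GNN, Local 2-FGNN and 2-FGNN the *pair models*. The representation of $G$ under a model $M$ with $L$ layers is
$$\chi^{M,L}(G)=\big\{\!\!\big\{\,\{\!\{\chi^{(L)}(\mathbf u,v):v\in[n]\}\!\}:\mathbf u\in[n]^k\big\}\!\!\big\},$$
where $k=1$ for the pair models. The *stable* representation, denoted by $L=\infty$, consists of these representations for all finite $L$.

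## 3 Information Loss of Graph Neural Networks

### 3.1 Information loss

**Definition 3.1.** The *information loss* $\mathsf{loss}^{M,L}(n)$ is the logarithm of the largest number of pairwise non-isomorphic $n$-vertex graphs with the same representation $\chi^{M,L}$.

Up to rounding, this is the number of extra bits needed to identify a graph from its representation. It cannot increase when layers are added or when $M$ is replaced by a more expressive model.

**Example 3.2.** A model that identifies all graphs has loss 0. For Subgraph $k$-GNN with $2\le k\le n$ there is an easy upper bound. Cover all vertex pairs by $O(n^2/k^2)$ fixed $k$-tuples, and name the entry of the representation that belongs to each tuple, using $O(k\log n)$ bits. This gives loss $O(n^2\log n/k)$, which is nontrivial only when $k\gg\log n$.

### 3.2 Main results

Our main theorem shows that the dependence on $k$ is in fact exponential, and that no logarithmic factor is needed.

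**Theorem 3.3.** *For all integers $n,k$ with $1\le k\le\frac12\sqrt{\log n}$,*
$$\mathsf{loss}^{\mathsf{Sub}(k),\infty}(n)=O\big(k^2\,2^{-k/2}\,n^2\big),\qquad \mathsf{loss}^{\mathsf{Sub}(k),2}(n)=O\big(2^{-k/2}\,n^2\log n\big).$$
*In particular, two layers and $\lfloor\frac12\sqrt{\log n}\rfloor$ marks lose at most $n^2\,2^{-(1/4-o(1))\sqrt{\log n}}$ bits.*

The proof is in Appendix C, and we outline it here. Each tuple of marks partitions the vertices into color classes. Given this partition, the representation reveals how $A$ acts on their indicator vectors. We transmit partitions as long as each one adds at least $2^{k/2}$ or so dimensions to the subspace $W$ on which $A$ is known.

Once this stops, fix $k-1$ marks and use their neighborhoods to cut an arbitrary row $a_u$ into $2^{k-1}$ pieces. Taking $u$ as the last mark shows that the pieces span only about $2^{k/2}$ dimensions modulo $W$. The key observation is that a spanning set of pieces determines all the other pieces *exactly* (Lemma C.2). If many pieces have comparable sizes, this compresses the corresponding columns. If no choice of marks gives such pieces, many columns are nearly equal (Lemma C.3), and these compress as well.

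**Discussions with Cai et al. (1992).** Their construction shows that the loss stays positive until the order is linear in $n$. Theorem 3.3 shows that most of the information arrives much earlier. For fixed $\varepsilon>0$ and large $n$, order $O(\log(1/\varepsilon))$ leaves at most $\varepsilon n^2$ bits undetermined on every graph.

### 3.3 Extending to shallow second-order GNNs

Theorem 3.3 says nothing for $k=1$, the order most used in practice. Here the fraction of lost bits obeys a zero–one law in the depth.

**Theorem 3.4.** *Let $L_0=3$ for Subgraph GNN and $L_0=2$ for the pair models. For each of these models $M$:*

- *(a) if $L\ge L_0$, then $\mathsf{loss}^{M,L}(n)=O\big(n^2(\log\log n)^2/\log n\big)$;*
- *(b) if $L<L_0$, then $\mathsf{loss}^{M,L}(n)\ge\binom n2-O(n^{1.8}\log n)$.*

*The bound in (b) also holds for MPNN at every depth.*

Part (a) needs a different idea, because one mark may produce only three color classes, as it does in a strongly regular graph. We show that every graph has $o(n)$ *landmark* rows such that each row is almost determined by its inner products with them. These inner products are entries of $A^2$, which would be too expensive to transmit directly. The last layer reduces their cost from $\log n$ to $O(\log\log n)$ bits each. The proof is in Appendix D.

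The same guarantee cannot be obtained by giving an MPNN short precomputed node features, such as a fixed list of substructure counts (Barceló et al., 2021; Bouritsas et al., 2022).

**Proposition 3.5.** *Suppose each vertex $v$ of $G$ receives a $b$-bit feature that depends only on the isomorphism type of $(G,v)$. For even $n$, an MPNN of any depth run on these features has loss at least $n^2/8-nb/2-O(n\log n)$.*

## 4 Implications

### 4.1 A quantitative Lovász theorem

Lovász (1967) proved that the counts $\hom(F,G)$ over all patterns $F$ determine $G$. Zhang et al. (2024, Theorem 3.8) proved that two graphs have the same stable Subgraph $k$-GNN representation if and only if they have the same homomorphism counts from
$$\mathcal F^{\mathsf{Sub}(k)}=\{F:\text{deleting at most }k\text{ vertices of }F\text{ leaves a forest}\}.$$
Combining this with Theorems 3.3 and 3.4 shows how fast Lovász's theorem takes effect as the pattern family grows.

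**Corollary 4.1.** *Let $\mathcal F\supset\mathcal F^{\mathsf{Sub}(k)}$ with $1\le k\le\frac12\sqrt{\log n}$, and let $G$ have $n$ vertices. Up to isomorphism, at most $2^{\varepsilon n^2}$ graphs $H$ satisfy $\hom(F,H)=\hom(F,G)$ for all $F\in\mathcal F$, where*
$$\varepsilon=O\Big(\min\Big\{k^22^{-k/2},\ \frac{(\log\log n)^2}{\log n}\Big\}\Big).$$

An inclusion of homomorphism expressivities therefore yields a bound in bits. For example, Corollary 4.1 bounds the loss of Local $(k+1)$-GNN and $(k+1)$-FGNN, whose pattern families contain $\mathcal F^{\mathsf{Sub}(k)}$ (Zhang et al., 2024, Corollary 4.2).

### 4.2 Separation under arbitrary distributions

Average-case guarantees are usually proved for a particular random graph model. A worst-case bound on the loss applies to all of them.

**Corollary 4.2.** *Let $G$ be a random graph on $[n]$ in which every outcome has probability at most $2^{-R}$, and let $H$ be independent of $G$. Then*
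$$\Pr\big[\chi^{M,L}(G)=\chi^{M,L}(H)\big]\le n!\;2^{\mathsf{loss}^{M,L}(n)-R}.$$

*Proof.* Condition on $H$. At most $n!\,2^{\mathsf{loss}^{M,L}(n)}$ graphs on $[n]$ share its representation. ∎

As an example, take any graph and flip each vertex pair independently with probability $p\le1/2$. Then condition on any event of probability at least $2^{-pn^2/10}$, possibly chosen to defeat the network. For large $n$ we may take $R=pn^2/2$. If $p\ge2^{-\sqrt{\log n}/5}$, then $O(\log(1/p))$ marks separate two independent samples except with probability $2^{-\Omega(pn^2)}$.

### 4.3 Capacity of efficient architectures

With an unrestricted readout, the VC dimension of a model on a graph class is the number of representations it produces there (cf. Morris et al., 2023). Dividing the size of the class by $2^{\mathsf{loss}}$ gives the following.

**Corollary 4.3.** *On any set $\mathcal K$ of $2^{\Omega(n^2)}$ non-isomorphic $n$-vertex graphs, a three-layer Subgraph GNN produces $|\mathcal K|^{1-o(1)}$ different representations.*

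Zhang et al. (2024, Appendix B) asked what is given up when 2-FGNN is replaced by its cheaper local variants. On this scale nothing is given up, even in comparison with a complete model. By Theorem 3.4(b), the corollary fails with one layer fewer.

## 5 Conclusion

We measured the expressiveness of a GNN by the number of bits it loses on its worst input. This number decays exponentially with the order, up to order $\Theta(\sqrt{\log n})$. For second-order models it drops from almost everything to almost nothing at a precise depth. Through homomorphism expressivity, these bounds transfer to any architecture whose pattern family is large enough. Appendix B describes what remains open.

# Appendix

## A More Related Work

**Expressive power.** The link between WL and homomorphism counts is due to Dvořák (2010) and Dell et al. (2018), and Zhang et al. (2024) extended it to the architectures used here. Babai et al. (1980) and Kučera (1987) treat uniformly random graphs and random regular graphs. These works either characterize an equivalence relation or study its typical class. We bound its largest class.

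**Counting regular structures.** Strongly regular graphs with equal parameters have equal representations under all models of Theorem 3.4, so that theorem must handle enumeration problems from design theory. The closest published work we know is by Ferber et al. (2022). They bound the number of Hadamard matrices of order $n$ by $2^{(1-c)n^2/2}$, treating exposed rows as linear constraints on the remaining ones. Appendix D takes the same view of the rows.

**Sources of the techniques.** Lemma C.3 is a supersaturated form of the packing argument of Dudley (1978). Compressing a graph by clustering similar neighborhoods appears in Alon et al. (2011). Lemma D.2 has the fingerprint-and-container form introduced by Kleitman and Winston (1982), and its subspace $V_1$ comes from the canonical filtration of a lattice (Grayson, 1984). The gain of a factor $\log n$ from integer-valued measurements goes back to coin weighing (Erdős and Rényi, 1963).

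## B Limitations and Open Directions

**The true growth rate.** We do not show that our upper bounds are tight. For fixed $k$, take a disjoint union of differently labeled Cai–Fürer–Immerman graphs and twist each one or not. This gives a loss linear in $n$, far below our upper bounds. We do not know whether some constant or polylogarithmic order has loss $O(n^{2-c})$ for a constant $c>0$.

**Sparse graphs.** Our bounds are relative to $n^2$, so they say nothing about sparse graphs. With one mark, the sparse analogue is false. Consider the incidence graph of a Steiner triple system on $q$ points, which has $m=\binom q2$ edges. Marking a point gives an equitable partition into that point, the other points, the blocks through it, and the other blocks. Marking a block gives an equitable partition into that block, its points, the other points, the other blocks meeting it, and the remaining blocks. All parameters depend only on $q$. Hence the $2^{\Omega(q^2\log q)}$ systems (Wilson, 1974) share one Subgraph GNN representation, and $\Omega(m\log m)$ bits are lost. Whether some fixed higher order loses only $o(m\log m)$ bits is open.

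**Computation.** The results are asymptotic and assume injective aggregation. We make no claim that the decoders are efficient, or about what training will find.

## C Proof of Theorem 3.3

### C.1 Preliminary

**Encoding.** A decoder knows $n$ and the representation of $G$, and has unlimited computing power. If a message of at most $B$ bits always lets it recover $G$, then the loss is at most $B+1$. The representation determines the multiset of vertex labels, so $O(n\log n)$ bits give the label of every vertex. It remains to transmit $A$.

**Cells.** The *depth-$t$ cells* of $\mathbf u$ are the color classes of the map $v\mapsto\chi^{(t)}(\mathbf u,v)$. Let $U_{\mathbf u}^{(t)}\subset\mathbb R^n$ be the span of their indicator vectors. These spaces increase with $t$ and are constant from $t=n$ on. The *atoms* of a tuple $(u_1,\dots,u_j)$ are the $2^j$ sets $\{v:A_{u_iv}=b_i\text{ for all }i\}$, where $b\in\{0,1\}^j$. We use two facts.

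- **(F1)** In Subgraph $k$-GNN, every atom of $\mathbf u$ is a union of depth-1 cells of $\mathbf u$.
- **(F2)** In every model of Section 2, $\chi^{(t+1)}(\mathbf u,v)$ determines $\chi^{(t)}(\mathbf u,v)$ and $\{\!\{\chi^{(t)}(\mathbf u,w):w\in N(v)\}\!\}$. In particular, $AU^{(t)}_{\mathbf u}\subset U^{(t+1)}_{\mathbf u}$.

For 2-FGNN and Local 2-FGNN, (F2) holds because $\chi^{(t)}(w,v)$ records whether $w\in N(v)$.

**Lemma C.1.** *Let $J\ge1$ be an integer. The decoder can be given a subspace $W$ and the map $A|_W$, where*
$$\dim(W+U^{(t)}_{\mathbf u})<\dim W+J\qquad\text{for all }\mathbf u\in[n]^k,\tag{2}$$
*at the following cost:*

- *(a) $O\big(n(n+k)\log n/J+\log n\big)$ bits, if it knows the representation with $t+1$ layers;*
- *(b) $n^2\log(J+1)/J+O(kn\log n)$ bits, if it knows the stable representation and $t=n$.*

*Proof.* Start with $W=0$. While some $\mathbf u$ violates (2), replace $W$ by $W'=W+U_{\mathbf u}^{(t)}$. There are at most $n/J$ rounds, and we send their number. In each round we first name the multiset $\{\!\{\chi^{(t+1)}(\mathbf u,v):v\in[n]\}\!\}$ within the representation, using $O(k\log n)$ bits.

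(a) Send the position of each vertex's color in this multiset, using $O(n\log n)$ bits. By (F2), the decoder obtains every depth-$t$ cell $C$ and the vector $A\mathbf 1_C$.

(b) Let $r=\dim W'-\dim W\ge J$. Choose cells $C_1,\dots,C_r$ whose indicators span $W'$ modulo $W$. They are disjoint, so we can send them as a map $[n]\to\{0,\dots,r\}$. Send also $r$ and the depth-$(n+1)$ colors of these cells. The cost is $n\log(r+1)+O(r\log n)$ bits.

The decoder now knows $W'$. By (F2), it knows every number $\langle\mathbf 1_{C_i},A\mathbf 1_{C_{i'}}\rangle$. Together with $A|_W$ and the symmetry of $A$, these give $\langle x,Ay\rangle$ for all $x,y\in W'$. Each $U^{(n)}_{\mathbf u}$ is $A$-invariant, so $W'$ is too. Hence these inner products determine $A|_{W'}$.

The values of $r$ sum to at most $n$, and $\log(r+1)/r$ is decreasing. This gives the stated total. ∎

Since $\langle a_u,w\rangle=(Aw)(u)$, the decoder then knows the projection of every row onto $W$.

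### C.2 Part 1: a few pieces determine a row

**Lemma C.2.** *Let $W\subset\mathbb R^n$ be a subspace, $\mathcal C$ a family of subsets of $[n]$, and $\mathcal I\subset\mathcal C$. Let $x,x'\in\mathbb R^n$ have the same projection onto $W$ and agree on every set in $\mathcal I$. Put*
$$W'=W+\operatorname{span}\{x\circ\mathbf 1_C:C\in\mathcal I\}.$$
*If $x\circ\mathbf 1_C$ and $x'\circ\mathbf 1_C$ lie in $W'$ for all $C\in\mathcal C$, then $x$ and $x'$ agree on every set in $\mathcal C$.*

*Proof.* The vector $\xi=x-x'$ is orthogonal to $W$ and vanishes on the sets in $\mathcal I$. It is therefore orthogonal to $W'$. For $C\in\mathcal C$ we have $\xi\circ\mathbf 1_C\in W'$, so
$$0=\langle\xi,\xi\circ\mathbf 1_C\rangle=\sum_{v\in C}\xi(v)^2.\qquad∎$$

### C.3 Part 2: similar columns or many large atoms

We use the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972). It states that if a subset of $\{0,1\}^q$ has more than $\sum_{i<j}\binom qi$ elements, then it *shatters* some $j$ coordinates, meaning that it shows all $2^j$ patterns on them.

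**Lemma C.3.** *Let $j\ge18$, $\varepsilon=2^{-j/2}$ and $\beta=2^{-2j^2-1}$. For every nonempty $Y\subset[n]$, at least one of the following holds:*

- *(i) for some $z\in Y$, at least $\beta|Y|$ vertices $y\in Y$ have $a_y$ within Hamming distance $\varepsilon n$ of $a_z$;*
- *(ii) for some $j$-tuple of vertices, each of its $2^j$ atoms contains at least $\beta|Y|$ vertices of $Y$.*

*Proof.* Suppose both fail. Put $q=2^j$ and $m=q^j$, so that $\beta=1/(2m^2)$. Choose $m$ columns from $Y$ and $q$ rows from $[n]$, all independently and uniformly.

Since (i) fails, the probability that two chosen columns are within distance $\varepsilon n$ is at most $\binom m2\beta<1/4$. Two columns at a larger distance agree on all chosen rows with probability at most $e^{-\varepsilon q}$. For $j\ge18$ we have $\varepsilon q=2^{j/2}\ge(2j^2+1)\ln2$, so $\binom m2e^{-\varepsilon q}\le1/4$. Thus, with probability greater than $1/2$, the chosen columns give $m$ distinct vectors in $\{0,1\}^q$. As $m>\sum_{i<j}\binom qi$, they then shatter some $j$ of the chosen rows.

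Now condition on the rows. Since (ii) fails, any $j$ of them have an atom with fewer than $\beta|Y|$ vertices of $Y$. Shattering these rows requires a chosen column in that atom, which has probability less than $m\beta$. There are at most $q^j=m$ choices of $j$ rows, so shattering has probability less than $m^2\beta=1/2$. This is a contradiction. ∎

### C.4 Part 3: the encoding

Put $j=k-1$. For $j<18$ the theorem follows from the trivial bound $O(n^2)$. So assume $j\ge18$, take $\varepsilon$ and $\beta$ from Lemma C.3, and set
$$J=\lceil2^{j/2}\rceil,\qquad\gamma=\frac{\ln(1/\beta)}{2^j-1}.$$
Then $\gamma<1$ and $J\gamma=O(j^2\varepsilon)$.

**The subspace.** For the stable model, apply Lemma C.1(b) at a cost of $O(j\varepsilon n^2)$ bits. For the two-layer model, apply Lemma C.1(a) with $t=1$ at a cost of $O(\varepsilon n^2\log n)$ bits. In both cases (2) holds for $t=1$.

**The columns.** Let $Y$ be the set of columns not yet decoded, initially $[n]$. While $|Y|\ge\varepsilon n$, we decode a set $Z\subset Y$ of at least $\beta|Y|$ columns using
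$$O(j^2\varepsilon)\,n|Z|+O(2^jn)\tag{3}$$
bits. One bit tells the decoder which case of Lemma C.3 we use.

*Case (i).* Let $Z$ consist of the vertices of $Y$ whose columns are within distance $\varepsilon n$ of $a_z$. Send $Z$, the vector $a_z$, and the index of each $a_y$, $y\in Z$, in the Hamming ball around $a_z$. This ball has $2^{O(j\varepsilon n)}$ elements, so (3) holds.

*Case (ii).* Order the atoms $C_1,\dots,C_{2^j}$ so that the sizes $s_i=|C_i\cap Y|$ are non-increasing, and let $\sigma_i=\sum_{i'\ge i}s_{i'}$. Some $i$ satisfies $s_i\le\gamma\sigma_i$. Otherwise $\sigma_{i+1}<(1-\gamma)\sigma_i$ for all $i<2^j$, which would give
$$\beta|Y|\le\sigma_{2^j}<e^{-\gamma(2^j-1)}|Y|=\beta|Y|.$$
Fix such an $i$, and let $\mathcal C=\{C_{i'}:i'\ge i\}$ and $Z=Y\cap\bigcup\mathcal C$. Then $|Z|=\sigma_i\ge\beta|Y|$, and each member of $\mathcal C$ meets $Y$ in at most $\gamma|Z|$ vertices. Send $\mathcal C$, using $(j+1)n$ bits.

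Consider any row $a_u$. For $C\in\mathcal C$, the vector $a_u\circ\mathbf 1_C$ is the indicator of an atom of the $k$-tuple formed by our $j$ vertices and $u$. By (F1) and (2), these vectors span fewer than $J$ dimensions modulo $W$. Choose $\mathcal I_u\subset\mathcal C$ with $|\mathcal I_u|<J$ whose vectors span them all modulo $W$. Send $\mathcal I_u$, and the entries of $a_u$ on $C\cap Y$ for each $C\in\mathcal I_u$. This takes at most $2^j+J\gamma|Z|$ bits.

The decoder already knows $a_u$ outside $Y$, so it now knows $a_u$ on every set in $\mathcal I_u$. It also knows the projection of $a_u$ onto $W$. It can therefore form the space $W'$ of Lemma C.2 for $x=a_u$, and search for a vector $x'\in\{0,1\}^n$ satisfying the conditions of that lemma. One exists, namely $a_u$, and every such vector agrees with $a_u$ on $Z$. Doing this for all $u$ decodes the columns in $Z$ within the budget (3).

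**The total.** Once $|Y|<\varepsilon n$, send the remaining columns directly, using at most $\varepsilon n^2$ bits. The sets $Z$ are disjoint, so the first terms of (3) sum to $O(j^2\varepsilon n^2)$. There are at most $1/(\beta\varepsilon)$ rounds, so the second terms sum to $O(2^{2j^2+3j/2}n)$. This is $O(\varepsilon n^2)$, because $2^{2j^2+2j}\le2^{4j^2}\le n$. The $O(n\log n)$ bits for the labels are also $O(\varepsilon n^2)$. Adding the cost of $W$, and using $j^2\le\log n$ in the two-layer case, proves Theorem 3.3. ∎

## D Proofs in Section 3.3

Throughout this section $n$ is sufficiently large.

### D.1 Preliminary

A subspace $U\subset\mathbb R^n$ is *rational* if it is spanned by integer vectors. Its *height* is $h(U)=\ln\det(\mathbb Z^n\cap U)$, where the determinant of a lattice is its covolume in its span, and $h(0)=0$. We use the following standard facts (see Schmidt, 1991, Chapter I; Grayson, 1984).

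- **(H1)** $e^{2h(U)}$ is a positive integer, and $h(U^\perp)=h(U)$.
- **(H2)** $h(U+U')+h(U\cap U')\le h(U)+h(U')$.
- **(H3)** If $U\subset U'$, the projection of $\mathbb Z^n\cap U'$ onto $U^\perp$ is a lattice with span $U'\cap U^\perp$ and determinant $e^{h(U')-h(U)}$.

By Minkowski's second theorem, a lattice $\Lambda$ of rank $r$ contains linearly independent vectors $b_1,\dots,b_r$ with $\prod_i\|b_i\|\le r^{r/2}\det\Lambda$. We also need the reverse Minkowski theorem.

**Theorem D.1** (Regev and Stephens-Davidowitz, 2024). *There is an absolute constant $C_0$ with the following property. If $n\ge2$ and every sublattice of a lattice $\Lambda\subset\mathbb R^n$ has determinant at least 1, then $\sum_{x\in\Lambda}\exp(-C_0\|x\|^2\ln^2n)\le3/2$.*

By rescaling, if every sublattice of rank $r$ has determinant at least $\theta^r$, then
$$|\{x\in\Lambda:\|x\|\le R\}|\le\tfrac32\exp\big(C_0(R/\theta)^2\ln^2n\big).\tag{4}$$

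### D.2 Landmarks

**Lemma D.2.** *One can assign to each rational subspace $V\subset\mathbb R^n$ a set $\mathcal B(V)\subset\{0,1\}^n$ such that:*

- *(a) every $\mathcal X\subset\{0,1\}^n$ has a subset $S$ with $|S|\le16n\ln\ln n/\ln n$ and $\mathcal X\subset\mathcal B(\operatorname{span}S)$;*
- *(b) at most $2^{O(n/\log^2n)}$ members of $\mathcal B(V)$ have any given projection onto $V$.*

*Proof.* Put $\lambda=2\ln\ln n$ and $\Delta=\frac14\ln n$. For rational subspaces, define
$$f(U)=h(U)+2\lambda\dim U,\qquad d(V)=\min_{U\supset V}f(U).$$
The minimum exists by (H1). Set
$$\mathcal B(V)=\{x\in\{0,1\}^n:d(V+\mathbb Rx)\le d(V)+\Delta\}.$$

(a) Start with $S=\emptyset$, and add a member of $\mathcal X\setminus\mathcal B(\operatorname{span}S)$ as long as one exists. Each addition raises $d(\operatorname{span}S)$ by more than $\Delta$. Since $0\le d\le f(\mathbb R^n)=2\lambda n$, there are at most $2\lambda n/\Delta$ additions.

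(b) Fix a rational $V_1\supset V$ minimizing $h(V_1)+\lambda\dim V_1$. Thus
$$h(U)-h(V_1)\ge\lambda(\dim V_1-\dim U)\qquad\text{for all rational }U\supset V.\tag{5}$$
A vector is determined by its projections onto $V_1$ and $V_1^\perp$. We count these separately.

*Step 1: projections onto $V_1$.* Let $\Lambda$ be the projection of $\mathbb Z^n\cap V^\perp$ onto $V_1$. A sublattice of $\Lambda$ spans a rational subspace $E\subset V_1\cap V^\perp$. Put $U=V_1\cap E^\perp$. Then $U\supset V$ and $U^\perp=E\oplus V_1^\perp$, so $\Lambda\cap E$ is the projection of $\mathbb Z^n\cap U^\perp$ onto $V_1$. By (H1), (H3) and (5), the sublattice has determinant at least
$$\det(\Lambda\cap E)=e^{h(U)-h(V_1)}\ge e^{\lambda\dim E}.$$
If two 0/1 vectors have the same projection onto $V$, their projections onto $V_1$ differ by a vector of $\Lambda$ of norm at most $\sqrt n$. By (4) with $\theta=e^\lambda=\ln^2n$, there are $\exp(O(n/\ln^2n))$ such vectors.

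*Step 2: projections onto $V_1^\perp$.* Let $\Gamma$ be the projection of $\mathbb Z^n$ onto $V_1^\perp$. For rational $U\supset V_1$, the lattice $\Gamma\cap U$ has determinant $e^{h(U)-h(V_1)}$ by (H3). Every sublattice of $\Gamma$ has finite index in one of these. By (5),
$$\det\Gamma'\ge e^{-\lambda\operatorname{rank}\Gamma'}\qquad\text{for every sublattice }\Gamma'\subset\Gamma.\tag{6}$$

Let $x\in\mathcal B(V)$. Choose a rational $U_0\supset V+\mathbb Rx$ with $f(U_0)\le d(V)+\Delta$, and put $U=U_0+V_1$. Since $U_0\cap V_1\supset V$, we have $f(U_0\cap V_1)\ge d(V)$. Hence (H2) gives
$$f(U)\le f(U_0)+f(V_1)-f(U_0\cap V_1)\le f(V_1)+\Delta.$$
With $r=\dim U-\dim V_1$, this says that $\det(\Gamma\cap U)\le e^{\Delta-2\lambda r}$. Comparing with (6) gives $r\le\Delta/\lambda\le\ln n$.

If $r=0$, the projection of $x$ onto $V_1^\perp$ is zero. Otherwise take $b_1,\dots,b_r\in\Gamma\cap U$ from Minkowski's second theorem, in order of increasing norm. Hadamard's inequality and (6) give $\prod_{i<r}\|b_i\|\ge e^{-\lambda(r-1)}$. Since $\sqrt r\le e^\lambda$,
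$$\|b_r\|\le r^{r/2}e^{\Delta-\lambda r-\lambda}\le e^{\Delta-\lambda}.$$
By (4) with $\theta=e^{-\lambda}$, the lattice $\Gamma$ has $\exp(O(\sqrt n\ln^2n))$ vectors of norm at most $e^{\Delta-\lambda}$. The vectors $b_i$ determine $U$, so there are $\exp(O(\sqrt n\ln^3n))$ possibilities for $U$.

Given $U$, the projection of $x$ is a point of $\Gamma\cap U$ of norm at most $\sqrt n$. By (6), distinct points of this lattice are at distance at least $e^{-\lambda}$. Comparing volumes leaves at most $(1+2\sqrt n\,e^\lambda)^r=\exp(O(\ln^2n))$ possibilities.

Multiplying the bounds from the two steps proves (b). ∎

### D.3 Proof of Theorem 3.4(a)

It suffices to take $L=L_0$. Put $t=L_0-1$ and $y_u=Aa_u$, so that $y_u(v)=\langle a_u,a_v\rangle$. In each model, $\chi^{(t-1)}(u,v)$ determines whether $u$ and $v$ are adjacent. Hence $a_u\in U_u^{(t-1)}$, and $y_u\in U^{(t)}_u$ by (F2). The message has three parts.

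1. Apply Lemma C.1(a) with $J=\lceil\log^2n\rceil$. This costs $O(n^2/\log n)$ bits.

2. Apply Lemma D.2(a) to the set of rows of $A$, obtaining $O(n\log\log n/\log n)$ landmark rows. For each landmark $a_u$, choose $r<J$ depth-$t$ cells $C_1,\dots,C_r$ of $u$ whose indicators span $U^{(t)}_u$ modulo $W$. Send $u$, the row $a_u$, these disjoint cells, and the integers $\langle\mathbf 1_{C_i},y_u\rangle\le n^2$. This costs $O(n\log J+J\log n)=O(n\log\log n)$ bits per landmark.

   The vector $y_u$ lies in the known space $W+\operatorname{span}\{\mathbf 1_{C_i}\}$. Its inner products with the $\mathbf 1_{C_i}$ were sent, and for $w\in W$ the decoder computes $\langle w,y_u\rangle=\langle Aw,a_u\rangle$. So the decoder recovers $y_u$.

3. Let $V$ be the span of the landmarks. For each vertex $v$, the numbers $y_u(v)$ give the projection of $a_v$ onto $V$. Since $a_v\in\mathcal B(V)$, Lemma D.2(b) lets us name $a_v$ with $O(n/\log^2n)$ bits.

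The total is $O(n^2(\log\log n)^2/\log n)$ bits. ∎

### D.4 Proof of Theorem 3.4(b)

Give all vertices the same label, and let $D=2\lfloor n/4\rfloor$ and $\rho=D/(n-1)$. McKay and Wormald (1990) show that the number of $D$-regular graphs on $[n]$ is asymptotic to
$$\sqrt2\,e^{1/4}\big(\rho^\rho(1-\rho)^{1-\rho}\big)^{\binom n2}\binom{n-1}{D}^n=2^{\binom n2-O(n\log n)}.$$

Call a graph *balanced* if $\big|\langle\mathbf 1_X,A\mathbf 1_Y\rangle-|X||Y|/2\big|\le n^{1.6}$ for all $X,Y\subset[n]$. By Hoeffding's inequality and a union bound over the $4^n$ pairs $(X,Y)$, only an $e^{-\Omega(n^{1.2})}$ fraction of all graphs are unbalanced. So at least half of the $D$-regular graphs are balanced.

Fix a vertex $u$ of a balanced $D$-regular graph. Taking $X=N(u)$ and $Y=\{v:(A^2)_{uv}>D/2+n^{0.8}\}$ gives $|Y|\le n^{0.8}$. The same bound holds for $\{v:(A^2)_{uv}<D/2-n^{0.8}\}$. Hence the multiset
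$$\{\!\{(\mathbb I[u=v],A_{uv},(A^2)_{uv}):v\in[n]\}\!\}$$
has $O(n^{0.8})$ distinct elements, and $O(n^{0.8}\log n)$ bits describe it.

In a $D$-regular graph, this triple determines how many vertices $w$ have each pattern of equality and adjacency to $u$ and $v$. It therefore determines $\chi^{(2)}(u,v)$ in Subgraph GNN and $\chi^{(1)}(u,v)$ in the pair models. So for $L<L_0$, the balanced $D$-regular graphs have only $2^{O(n^{1.8}\log n)}$ representations. Under MPNN they have just one. Taking the most frequent representation and dividing by $n!$ proves the bound. ∎

### D.5 Proof of Proposition 3.5

Let $n=2q$. For each choice of signs $s_{ij}=s_{ji}\in\{\pm1\}$, define a graph on $[q]\times\{\pm1\}$ by joining $(i,\alpha)$ and $(j,\alpha')$ when $i\ne j$ and $\alpha\alpha'=s_{ij}$. The map $(i,\alpha)\mapsto(i,-\alpha)$ is an automorphism, so both vertices of each pair receive the same feature.

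Every vertex has exactly one neighbor in each other pair. By induction on the layers, the MPNN colors are constant on pairs and depend only on the list of $q$ features. There are $2^{\binom q2}$ graphs and at most $2^{qb}$ lists. Hence some representation is shared by at least $2^{\binom q2-qb}/n!$ non-isomorphic graphs. ∎
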